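\documentclass[letterpaper, 10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\PP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calI}{\mathcal{I}}

\title{\LARGE \bf Steady-state Analysis of the Markovian
Rescorla-Wagner Model by Monotone Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the ergodic theorem of Wei, Nekouei, Wu,
Cvetkovic and Johansson for the Markovian Rescorla-Wagner model, an
affine recursion driven by a finite Markov chain with a unique
stationary distribution. If the product of some fixed number of
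consecutive system matrices has negative expected log-norm, then from
any initial state the time averages converge almost surely to the
stationary mean, whenever that mean is defined. The proof applies one
summability lemma three times. The lemma follows from monotone
convergence, and the theorems of Birkhoff, Furstenberg-Kesten and
Kingman are not used. An example shows that the existence of the mean,
which the original statement presupposes, is not automatic.
\end{abstract}

\section{Introduction}\label{s:intro}

The internal states of agents who learn from random stimuli over a
random network need not settle, so their steady state is described
through time averages. Wei et al.\ \cite{Wei} model such a population
by the Rescorla-Wagner learning rule with a Markovian interaction
topology. Their main result \cite[Theorem~4]{Wei} is that, under
contraction on logarithmic average, the time average of the states
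converges almost surely to the mean of the stationary distribution.
Their proof combines the convergence theorem of Barnsley, Elton and
Hardin \cite{BEH}, an ergodicity criterion for Markov processes,
Birkhoff's theorem, exponential decay of matrix products, and a
Borel-Cantelli argument. For independent updates over networks, see
\cite{Ravazzi}.

A more direct route is contained in the work of Brandt \cite{Brandt},
Elton \cite{Elton}, and Bougerol and Picard \cite{BP}. One builds a
stationary solution from the infinite past, shows that every solution
approaches it, and averages along it. This is the simplest earlier
proof that we know, and it rests on two limit theorems. The first two
steps use the exponential decay of matrix products. That decay comes
from the theorem of Furstenberg and Kesten \cite{FK} or of Kingman
\cite{Kingman}, or from Birkhoff's theorem after the products are cut
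into blocks. The third step is Birkhoff's theorem for an unbounded
function. Short proofs of these limit theorems are given in
\cite{Steele,KP,AB}.

We keep the three classical steps and obtain all of them from one
lemma, which says that a certain nonnegative series is finite. No
Lyapunov exponent, decay rate or maximal inequality appears. The
statement of the lemma is a known consequence of Kingman's theorem. The
simplification lies in its direct proof, which takes one inequality and
one monotone limit.

The idea of comparing an increasing sequence with its own shift is
borrowed. It underlies the analysis of Loynes' scheme for queues
\cite{Loynes,BB}, Garsia's proof of the maximal ergodic theorem
\cite{Garsia}, and the proof of Birkhoff's theorem in
\cite[Section~4.1]{KH}. Those arguments shift the running maximum of
additive sums by one step. We shift the logarithm of a partial sum by
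several steps. This handles matrix products at no extra cost, and it
yields summability, which is the property that the recursion needs.

\subsection{Paper outline and notations}

Section~\ref{s:prelim} proves the lemma, and Section~\ref{s:model}
recalls the model. Convergence and ergodicity are treated in
Sections~\ref{ss:conv} and~\ref{ss:erg}. Section~\ref{s:concl}
concludes.

\textbf{Notations.} We write $\|\cdot\|$ for a norm on $\R^d$ and for
the matrix norm that it induces. We set $\log 0=-\infty$ and
$\log^+x=\max\{\log x,0\}$. The expectation of a real random variable
is \emph{defined}, with value in $[-\infty,\infty]$, if its positive
part or its negative part is integrable.

\section{Preliminaries}\label{s:prelim}

A measure preserving map $T$ of a probability space is \emph{ergodic}
if every event $C$ that equals $T^{-1}C$ up to a null set has
probability $0$ or $1$. This applies whenever $T^{-1}C\subset C$,
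because the two events have the same probability.

\subsection{Finite chains with a unique stationary distribution}

Let $P$ be a transition matrix on a finite set $\calI$ with a unique
stationary distribution $m$. Let $(i_k)_{k\in\Z}$ be the stationary
chain, realized on $(\calI^{\Z},\PP)$, and let $\tau$ be the shift, so
that $i_k\circ\tau=i_{k+1}$.

It is standard that $\tau$ and $\tau^{-1}$ are ergodic, and we recall
why. Every limit point of $\frac1n\sum_{k<n}P^k$ has stationary rows,
so all rows of these averages tend to $m$. By the Markov property,
$\frac1n\sum_{k<n}\PP(C\cap\tau^{-k}C)\to\PP(C)^2$ for events $C$
depending on finitely many coordinates, and by approximation for all
events. For an invariant event this reads $\PP(C)=\PP(C)^2$.

\subsection{A summability lemma}

\begin{lemma}\label{lm:sum}
Let $T$ be ergodic, and let $a_0=1,a_1,a_2,\ldots$ be random variables
with values in $[0,\infty)$ such that $\E\log^+a_1<\infty$ and
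\begin{equation}\label{e:sub}
a_{j+l}\leq a_j\cdot(a_l\circ T^j),\qquad j,l\geq0.
\end{equation}
If $-\infty\leq\E\log a_p<0$ for some $p\geq1$, then
$S:=\sum_{j\geq0}a_j$ is almost surely finite.
\end{lemma}

\begin{proof}
For $n\geq1$ put $S_n=a_0+\cdots+a_{n-1}$. Then $\log S_n$ is
integrable, since it lies between $0$ and
$\log n+\sum_{j<n}\log^+a_1\circ T^j$. By \eqref{e:sub},
\[
S_n\leq S_{p+n}\leq S_p+a_p\cdot(S_n\circ T^p).
\]
As $S_n$ and $S_n\circ T^p$ have the same distribution,
\begin{equation}\label{e:key}
0=\E\log\frac{S_n}{S_n\circ T^p}
\leq\E\log\Big(a_p+\frac{S_p}{S_n\circ T^p}\Big).
\end{equation}
The last integrand decreases with $n$, starting from the integrable
function $\log S_{p+1}$. If $S=\infty$ almost surely, its limit is
$\log a_p$, and monotone convergence gives $\E\log a_p\geq0$, a
contradiction. So $C=\{S<\infty\}$ has positive probability. By
\eqref{e:sub}, $S\leq1+a_1\cdot(S\circ T)$, so $T^{-1}C\subset C$.
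Hence $\PP(C)=1$.
\end{proof}

\section{The Rescorla-Wagner Model With Markovian Topology}
\label{s:model}

In the model of \cite{Wei}, the vector $Z_k\in\R^d$ of internal states
of $d$ agents obeys
\[
Z_k=(B_{i_k}-AW_{i_k})Z_{k-1}+Ar(k).
\]
The row stochastic matrices $B_i$ and $W_i$ describe the network, the
diagonal matrix $0\leq A\leq I$ holds the learning rates, and $r(k)$ is
the stimulus. As in the analysis of \cite{Wei}, the whole update is
indexed by the \emph{mode} $i_k$, so that $r(k)=r_{i_k}$. If the
stimulus is given as a separate chain, the mode is the pair of topology
and stimulus; see Remark~\ref{r:joint}. With $F_i=B_i-AW_i$ and
$b_i=Ar_i$, the model becomes
\begin{equation}\label{e:model}
Z_k=w_{i_k}(Z_{k-1}),\qquad w_i(x)=F_ix+b_i.
\end{equation}
Our proofs allow arbitrary matrices $F_i$ and vectors $b_i$.

The modes form a finite Markov chain started from its unique stationary
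distribution $m$. After enlarging the probability space we may extend
the chain to negative times, as in Section~\ref{s:prelim}. The initial
state $Z_0$ is any random vector. It need not have moments, and it may
depend on the modes. We write $Z^\nu_k$ for the process when $Z_0$ has
distribution $\nu$.

For $s<t$ let $\Phi(t,s)=F_{i_t}\cdots F_{i_{s+1}}$, and let
$\Phi(s,s)=I$. The contraction condition of \cite{Wei} is
\begin{equation}\label{e:cond}
\E\log\|\Phi(p,0)\|<0\quad\text{for some }p\geq1.
\end{equation}

\section{Convergence and Ergodicity of the Internal States}
\label{s:main}

We apply Lemma~\ref{lm:sum} to the forward products, to the backward
products, and then to the exponentials of the sums being averaged.

\subsection{The forward and backward processes}\label{ss:conv}

\begin{proposition}\label{p:conv}
Under \eqref{e:cond}, the following hold almost surely.
\begin{enumerate}
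\item[(1)] For every $k\in\Z$ the series
\begin{equation}\label{e:Y}
Y_k=\sum_{j\geq0}\Phi(k,k-j)\,b_{i_{k-j}}
\end{equation}
converges, and $Y_k=Y_0\circ\tau^k$. For every $x$, the backward
process $w_{i_0}w_{i_{-1}}\cdots w_{i_{1-n}}(x)$ tends to $Y_0$.
\item[(2)] For every $Z_0$, the forward process \eqref{e:model}
satisfies $\sum_{k\geq0}\|Z_k-Y_k\|<\infty$.
\end{enumerate}
\end{proposition}

Let $\mu$ be the distribution of $Y_0$. Since $(i_0,i_{-1},\ldots)$ is
the time-reversed chain, part (1) shows that this is the measure $\mu$
defined in \cite{Wei} as the law of the backward limit.

\begin{proof}
Apply Lemma~\ref{lm:sum} to $a_j=\|\Phi(j,0)\|$ with $T=\tau$, and to
$a_j=\|\Phi(0,-j)\|$ with $T=\tau^{-1}$. In both cases \eqref{e:sub} is
submultiplicativity of the norm, $a_1$ is bounded, and $\E\log a_p<0$
by \eqref{e:cond} and stationarity. Thus, almost surely,
\begin{equation}\label{e:two}
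\sum_{j\geq0}\|\Phi(j,0)\|<\infty,\qquad
\sum_{j\geq0}\|\Phi(0,-j)\|<\infty.
\end{equation}
The $b_i$ are bounded, so the second bound makes the series for $Y_0$
converge. The series for $Y_k$ is its shift by $\tau^k$. The backward
process is the sum of the first $n$ terms of $Y_0$ and of
$\Phi(0,-n)x$, which tends to zero. This proves (1).

Separating the term $j=0$ in \eqref{e:Y} gives $Y_k=w_{i_k}(Y_{k-1})$.
Hence $Z_k-Y_k=\Phi(k,0)(Z_0-Y_0)$, and the first bound in
\eqref{e:two} proves (2).
\end{proof}

\subsection{Ergodicity}\label{ss:erg}

\begin{theorem}[{\cite[Theorem~4]{Wei}}]\label{t:main}
Let the modes in \eqref{e:model} start from their unique stationary
distribution, and assume \eqref{e:cond}. Then for every initial
distribution $\nu$,
\begin{equation}\label{e:main}
\lim_{n\to\infty}\frac1n\sum_{k=0}^{n}Z^\nu_k=\E[Z^\mu_0]
\quad\text{almost surely},
\end{equation}
in each coordinate in which the right-hand side is defined, whether
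finite or infinite.
\end{theorem}

The statement in \cite{Wei} takes for granted that $\E[Z_0^\mu]$ is
defined. Example~\ref{ex:mean} shows that \eqref{e:cond} does not
guarantee this, so we have made it explicit. The theorem covers every
case in which \eqref{e:main} has a meaning.

\begin{proof}
Let $f$ be a coordinate of $Y_0$ for which $\E f$ is defined. For any
rational $c>\E f$, the variables
\[
a_n=\exp\sum_{k=0}^{n-1}(f\circ\tau^k-c)
\]
satisfy \eqref{e:sub} with equality for $T=\tau$. Also
$\E\log a_1=\E f-c<0$, and in particular $\E\log^+a_1<\infty$. By
Lemma~\ref{lm:sum}, almost surely $a_n<1$ for all large $n$, that is,
$\frac1n\sum_{k<n}f\circ\tau^k<c$. Therefore
\[
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}f\circ\tau^k\leq\E f
\quad\text{almost surely},
\]
which is also true, trivially, if $\E f=+\infty$. The same bound for
$-f$ shows that these averages converge to $\E f$. By
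Proposition~\ref{p:conv}, $f\circ\tau^k$ is the corresponding
coordinate of $Y_k$, and $\sum_{k<n}(Z^\nu_k-Y_k)$ is almost surely
bounded in $n$. Since $(n+1)/n\to1$, \eqref{e:main} follows.
\end{proof}

The proof is now complete. The rest of this section concerns the scope
of the statement. By \eqref{e:Y}, the mean of $\mu$ is finite if
$\sum_j\E\|\Phi(j,0)\|<\infty$. Under logarithmic contraction alone,
affine recursions can have heavy tails \cite{Kesten}, and this happens
already for two agents.

\begin{example}\label{ex:mean}
Let $d=2$, $A=I$ and $r(k)=v=(1,-1)^\top$, and let $J$ be the matrix
exchanging the two coordinates. Choose the modes independently and with
equal probability from $(B_1,W_1)=(J,I)$ and $(B_2,W_2)=(I,I)$. Then
$F_1v=-2v$ and $F_2=0$, so \eqref{e:cond} holds with $p=1$. If $L$ is
the number of ones before the first two in $i_0,i_{-1},\ldots$, then
\[
Y_0=\frac{1-(-2)^{L+1}}{3}\,v,\qquad \PP(L=l)=2^{-l-1}.
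\]
Summing over even and odd $l$ separately shows that the positive and
negative parts of each coordinate have infinite mean. So $\E[Z_0^\mu]$
is undefined.

The time averages have no finite limit either. Let $t_1<t_2<\cdots$ be
the positive times at which the mode is $2$. The gaps
$G_j=t_{j+1}-t_j$ are independent and geometric with mean $2$, and
$\PP(2^{G_j}\geq j)\geq1/j$. So almost surely $t_j/j\to2$ and, by the
second Borel-Cantelli lemma, $2^{G_j}\geq j$ infinitely often. Since
$Z_{t_{j+1}-1}=\frac13(1-(-2)^{G_j})v$, the ratio $Z_k/k$ does not tend
to zero, as it would if the averages had a finite limit.
\end{example}

\begin{remark}\label{r:law}
Convergence in distribution also follows. By
Proposition~\ref{p:conv}, $(Z_k,i_k)$ converges in distribution to the
law $\tilde\mu$ of $(Y_0,i_0)$ for every $Z_0$. As $Y_0$ depends only
on the modes up to time $0$, the process $(Y_k,i_k)$ is a stationary
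version of the Markov process $(Z_k,i_k)$. Any stationary distribution
of that process has second marginal $m$, so it equals $\tilde\mu$ by
the convergence just shown.
\end{remark}

\begin{remark}\label{r:start}
Theorem~\ref{t:main} remains true for any initial distribution of the
modes, with \eqref{e:cond} still computed for the stationary chain. The
null set in the proof does not depend on $Z_0$. Hence \eqref{e:main}
holds for all initial states at once, conditionally on $i_0=i$,
whenever $m_i>0$. The chain reaches such a mode in finite time. The
strong Markov property then gives the claim, since finitely many terms
do not affect the limit.
\end{remark}

\begin{remark}\label{r:joint}
The proofs of Proposition~\ref{p:conv} and Theorem~\ref{t:main} use the
Markov property only to know that $\tau$ is ergodic. They therefore
apply whenever topology and stimulus take finitely many values and are
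jointly stationary and ergodic. Some joint assumption is needed. In
Example~\ref{ex:mean}, let the two topologies alternate instead, and
let the stimulus alternate between $v$ and $0$ with an independent
phase. Each chain has a unique stationary distribution, but the time
average tends to $v/2$ or $-v/2$ according to the relative phase.
\end{remark}

\section{Conclusion}\label{s:concl}

For the Markovian Rescorla-Wagner model under condition \eqref{e:cond},
the single inequality \eqref{e:key} produces the stationary solution
and shows that the initial state is forgotten. Whenever the stationary
mean is defined, the same inequality identifies it as the almost sure
limit of the time averages. Periodic chains, singular matrices and
initial states without moments need no separate treatment.

\end{document}
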